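# Sard's Theorem and 2-Regularity for Quadratic Constraints in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—Systems of finitely many quadratic equalities and inequalities in a Banach space are studied as their right-hand sides vary. The Mangasarian–Fromovitz constraint qualification is not generic for such systems: there is a quadratic mapping from $\ell_2$ to $\mathbb R^3$ with compact second derivative whose critical values contain an open set. This refutes an expectation of Lerario, Rizzi, and Tiberio. Sard's theorem does hold for two quadratic functions on a separable Banach space, and for any finite number of quadratic functions with trace-class second derivatives on a Hilbert space. Neither the number two nor the Schatten exponent one can be increased in these statements. In contrast, 2-regularity is generic for every finite quadratic system, in the following sense. For all right-hand sides outside a countably rectifiable set of codimension one, and at every feasible point, the 2-regular directions of Avakov, Arutyunov, and Izmailov are dense in the second-order approximating cone. For these right-hand sides we obtain the exact contingent cone, a square-root error bound, and normal Lagrange multipliers at the local minimizers of every differentiable objective.

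## 1. INTRODUCTION

On a real Banach space $X$, consider the family of problems

$$f(x)\to\min,\qquad x\in D(y,z), \tag{1.1}$$

$$D(y,z)=\{x\in X\mid F(x)=y,\ g(x)\le z\}, \tag{1.2}$$

where $F\colon X\to\mathbb R^k$ and $g\colon X\to\mathbb R^m$ are smooth, $k+m\ge1$, and the right-hand side $(y,z)$ is a parameter.

The classical theory of this problem rests on the Mangasarian–Fromovitz constraint qualification (MFCQ). It identifies the contingent cone with the linearized cone, gives an error bound, and allows one to take the multiplier of $f$ equal to one. For points where the MFCQ fails, Avakov, Arutyunov, and Izmailov [1], extending [2], built a substitute theory on the notion of 2-regularity in a direction. They enclosed the contingent cone between a cone $H_2$, defined by two derivatives of the constraints, and the set $H_2^1$ of its 2-regular directions. They also observed that this determines the contingent cone whenever $H_2^1$ is dense in $H_2$. Another approach to such points uses the index of the second derivative of the Lagrangian [3–6].

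Two questions decide the scope of this theory. Can the failure of the MFCQ persist under all small changes of the right-hand side? If so, is 2-regularity typically available in its place?

For infinitely differentiable constraints in finite dimensions, Sard's theorem answers the first question in the negative [7]. In Banach spaces, Clarke [8] proved that most inequality-constrained problems are normal, but his result concerns a given objective rather than the regularity of the constraints. Smale's version of Sard's theorem [9] does not apply, because a mapping from an infinite-dimensional space to $\mathbb R^k$ is never Fredholm. In fact, Sard's theorem fails on $\ell_2$ [10], even for cubic polynomials [11, 12]. It also fails for some smooth endpoint mappings [13].

Lerario, Rizzi, and Tiberio [12] proved Sard theorems for mappings that admit exponentially accurate finite-dimensional polynomial approximations, and they gave counterexamples in every degree at least three. For degree two, they stated the expectation that Sard's theorem holds for all mappings from a Hilbert space to $\mathbb R^k$ with weakly continuous derivative [12, Remark 3]. This case includes linear control systems with finitely many quadratic constraints that have compact second derivatives.

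We answer both questions for quadratic constraints.

- **The MFCQ is not generic.** For $k\ge3$ and $p>k/(k-2)$, there is a quadratic mapping $\ell_2\to\mathbb R^k$ with second derivatives in the Schatten class $S_p$ whose critical values contain an open set (Theorem 3). For $k=4$, there may be no regular values at all (Corollary 1).
- **2-Regularity is generic.** For arbitrary quadratic $F$ and $g$ on any Banach space, $H_2^1$ is dense in $H_2$ at every feasible point, unless $(y,z)$ belongs to a countably rectifiable set of codimension one (Theorem 2). The reason is that Sard's theorem remains true for critical points that have a multiplier of finite index (Theorem 1).
- **Sard's theorem holds in two limiting cases.** It holds for at most two quadratic functions on a separable Banach space, and for any finite number of quadratic functions of class $S_1$ on a Hilbert space (Theorem 4).

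Theorem 2 fails for polynomials of degree four (Example 2). We do not decide whether it holds for degree three, or whether Sard's theorem holds for a fixed $k\ge3$ in the range $1<p\le k/(k-2)$.

Our terminology is as follows. A mapping $\Phi\colon X\to\mathbb R^q$ is *quadratic* if it is a continuous polynomial of degree at most two. Its second derivative $\Phi''$ is then constant. For $\nu\in\mathbb R^q$, we write $\nu\Phi=\langle\nu,\Phi\rangle$, and similarly for derivatives. A point $x$ is *critical* if $\nu\Phi'(x)=0$ for some $\nu\ne0$, and $\Phi(x)$ is then a *critical value*. The *index* $\operatorname{ind}$ of a symmetric bilinear form is the supremum of the dimensions of subspaces on which the form is negative definite.

A quadratic mapping on a Hilbert space is *of class* $S_p$ if the second derivative of each component is a compact operator with $p$-summable eigenvalues. A subset of $\mathbb R^q$ is *countably $(q-1)$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{q-1}$. Such a set has Lebesgue measure zero. Euclidean norms are denoted by $|\cdot|$.

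## 2. AUXILIARY RESULTS

The first lemma is a variant of known covering theorems under an index condition (cf. [5, Ch. 20; 6]). We prove it in the form needed here.

**Lemma 1.** *Let $\Psi\colon X\to\mathbb R^q$ be quadratic, let $x_*\in X$, and put $K=\{0\}\times\mathbb R^s_+\subset\mathbb R^q$ and $K^*=\mathbb R^{q-s}\times\mathbb R^s_+$. Assume that $\operatorname{ind}\nu\Psi''>q$ for every nonzero $\nu\in K^*$ with $\nu\Psi'(x_*)=0$.*

*Then there is a $c>0$ such that, for all $x$ close to $x_*$ and all small $w\in\mathbb R^q$, some $\xi\in X$ satisfies*

$$\Psi(x)+w\in\Psi(x+\xi)+K,\qquad \|\xi\|\le c|w|^{1/2}. \tag{2.1}$$

**Proof.** For each unit vector $\nu\in K^*$, either $\nu\Psi'(x_*)$ is nonzero on some vector, or $\nu\Psi''$ is negative definite on some subspace of dimension $q+1$. Both properties persist for nearby $\nu$. By compactness, there is a finite-dimensional subspace $V\subset X$ within which this alternative holds for all unit $\nu\in K^*$. Fix a Euclidean norm on $V$.

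There is a $\delta>0$ with the following property. Suppose that $\|x-x_*\|\le\delta$, that $(\nu,\sigma)\in K^*\times\mathbb R_+$ is a unit vector, and that the function

$$V\ni\eta\mapsto\nu\Psi(x+\eta)+\sigma|\eta|^2 \tag{2.2}$$

has a stationary point $\xi$ with $|\xi|\le\delta$ and a Hessian of index at most $q$. Then $\sigma>\delta$. Indeed, otherwise we could let $\delta\to0$ and obtain a unit $\nu\in K^*$ with $\nu\Psi'(x_*)|_V=0$ and $\operatorname{ind}\nu\Psi''|_V\le q$, contrary to the choice of $V$.

Fix $x$ with $\|x-x_*\|\le\delta$. For $\xi\in V$, put $\Theta(\xi)=(\Psi(x+\xi)-\Psi(x),|\xi|^2)$. The set

$$E=\{\Theta(\xi)\mid \xi\in V,\ |\xi|\le\delta\}+(K\times\mathbb R_+)$$

is closed and contains zero. Let $a=(w,|w|/\delta)$, where $w$ is so small that $2|a|<\delta^2$. The function $d(t)=\operatorname{dist}(ta,E)$ is Lipschitz on $[0,1]$, and $d(0)=0$.

Suppose that $d(t)>0$ and that $d$ is differentiable at $t\in(0,1)$. Let $b=\Theta(\xi)+\kappa$, with $\kappa\in K\times\mathbb R_+$, be a point of $E$ nearest to $ta$. Put $(\nu,\sigma)=(b-ta)/d(t)$. Since $b+(K\times\mathbb R_+)\subset E$, this unit vector belongs to $K^*\times\mathbb R_+$.

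We have $|\xi|^2\le|b|\le2|a|<\delta^2$, so $\xi$ is an unconstrained local minimizer of $|\Theta(\cdot)+\kappa-ta|^2$. Hence (2.2) is stationary at $\xi$, and its Hessian is nonnegative on $\ker\Theta'(\xi)$. This kernel has codimension at most $q$, because $(\nu,\sigma)$ annihilates the range of $\Theta'(\xi)$. It follows that $\sigma>\delta$.

Since $d(t')\le|b-t'a|$, with equality at $t'=t$, we obtain

$$d'(t)=-\langle\nu,w\rangle-\sigma|w|/\delta\le0.$$

Thus $d$ vanishes identically, and $a\in E$. This gives the inclusion in (2.1) with $|\xi|^2\le|w|/\delta$. The lemma is proved.

The next lemma turns the tangent lines of a function of one variable into critical values of a quadratic mapping. Its algebraic part is the divided-difference (Loewner) construction of realization theory [15]. Schatten-class estimates for such kernels are studied systematically in [16].

**Lemma 2.** *Let $\varphi\in C^{1,\alpha}(\mathbb R)$, where $0<\alpha<1$, and let $p>1/\alpha$.*

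*Then there are a quadratic mapping $G=(G_1,G_2)\colon\ell_2\to\mathbb R^2$ of class $S_p$ and points $x(t)\in\ell_2$, $t\in[0,1]$, such that*

$$tG_1'(x(t))+G_2'(x(t))=0,\qquad G(x(t))=\bigl(\varphi'(t),\ \varphi(t)-t\varphi'(t)\bigr). \tag{2.3}$$

**Proof.** Put $\Omega=[-2,2]$. The letter $C$ denotes constants independent of $j$ and $t$. By Jackson's theorem [19], we can write $\varphi=\sum_{j\ge1}P_j$ on $\Omega$, where $P_j$ is a polynomial and

$$\deg P_j\le2^j,\qquad \max_\Omega|P_j|\le C2^{-j(1+\alpha)}. \tag{2.4}$$

Bernstein's inequality gives $|P_j'|\le C2^{-j\alpha}$ on $[0,1]$. The series can therefore be differentiated termwise there.

Let $E_j\subset L_2(\Omega)$ be the space of polynomials of degree at most $2^j$. Define $\kappa_{j,t}\in E_j$ by $\langle v,\kappa_{j,t}\rangle=v(t)$ for all $v\in E_j$. The orthonormal Legendre polynomials of $\Omega$ are uniformly bounded on $[0,1]$ [20, Theorem 7.3.3]. Hence

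$$\|\kappa_{j,t}\|^2\le C2^j,\qquad t\in[0,1]. \tag{2.5}$$

For a polynomial $P$ of degree at most $2^j+1$, define a self-adjoint operator on $E_j$ by

$$(T_Pv)(s)=\int_\Omega\frac{P(s)-P(s')}{s-s'}\,v(s')\,ds'.$$

Extend $v$ by zero, and let $\mathcal H$ be the Hilbert transform, which is an isometry of $L_2(\mathbb R)$. Then $T_Pv=\pi(P\mathcal Hv-\mathcal H(Pv))$ on $\Omega$, and so

$$\|T_P\|\le2\pi\max_\Omega|P|. \tag{2.6}$$

The kernel of $T_P$ is a polynomial of degree at most $2^j$ in each variable. Consequently,

$$(T_P\kappa_{j,t})(s)=\frac{P(s)-P(t)}{s-t},\qquad \langle T_P\kappa_{j,t},\kappa_{j,t}\rangle=P'(t). \tag{2.7}$$

Put $R_j(s)=sP_j(s)$, and consider on $E_j$ the functions

$$G_{1,j}(v)=\langle T_{P_j}v,v\rangle,\qquad G_{2,j}(v)=2\langle P_j,v\rangle-\langle T_{R_j}v,v\rangle.$$

By (2.7), we have $(T_{R_j}-tT_{P_j})\kappa_{j,t}=P_j$. This says that $tG_{1,j}+G_{2,j}$ is stationary at $\kappa_{j,t}$. Also by (2.7),

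$$G_{1,j}(\kappa_{j,t})=P_j'(t),\qquad G_{2,j}(\kappa_{j,t})=P_j(t)-tP_j'(t).$$

Identify $\ell_2$ with the orthogonal sum of the spaces $E_j$. With $\gamma_j=j2^{j/2}$, put

$$G_i(x)=\sum_{j\ge1}G_{i,j}(\gamma_jx_j),\qquad x(t)=(\kappa_{j,t}/\gamma_j)_{j\ge1}.$$

By (2.5), the $j$th block of $x(t)$ has norm at most $C/j$, so $x(t)\in\ell_2$. By (2.4), the coefficients $2\gamma_jP_j$ of the linear term are square summable.

By (2.4) and (2.6), the $j$th block of each quadratic part has norm at most $Cj^22^{-j\alpha}$, and its dimension is $2^j+1$. Since $\sum_j2^jj^{2p}2^{-j\alpha p}<\infty$, the mapping $G$ is of class $S_p$. Summing over the blocks gives (2.3). The lemma is proved.

Buczolich [14] constructed a $C^1$ function of two variables whose tangent planes contain an open set of planes, a phenomenon related to Whitney's example [22]. We need a version with separated variables and a controlled Hölder exponent.

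**Lemma 3.** *Let $d\ge2$ and $0<\alpha<(d-1)/(d+1)$.*

*Then there are $\varphi_1,\dots,\varphi_d\in C^{1,\alpha}(\mathbb R)$ such that the set of points*

$$\Bigl(\varphi_1'(t_1),\dots,\varphi_d'(t_d),\ \sum_{i=1}^d\bigl(\varphi_i(t_i)-t_i\varphi_i'(t_i)\bigr)\Bigr),\qquad t_1,\dots,t_d\in[0,1], \tag{2.8}$$

*has nonempty interior in $\mathbb R^{d+1}$.*

**Proof.** For an integer $J\ge2$, let $M$ be the least positive integer with $M^{d-1}\ge10J^2$. Put

$$r=\frac1{4JM},\qquad \rho=\frac rJ,\qquad \varepsilon=\frac1{2d},\qquad \alpha'=\frac{\log J}{\log(1/r)}.$$

Then $\rho M^d\ge5/2$ and $0<\alpha'<1$. As $J\to\infty$, we have $\alpha'\to(d-1)/(d+1)$. Fix $J$ so that $\alpha'>\alpha$.

For integers $0\le a<J$ and $0\le b<M$, choose pairwise disjoint intervals $\Delta_{ab}=[\tau_{ab},\tau_{ab}+r]\subset(0,1)$. This is possible because their total length is $1/4$. Choose smooth functions $\psi_i$ with compact support in $(0,1)$ such that

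$$\psi_i(t)=\varepsilon at+M^{i-1}b\quad\text{near }\Delta_{ab}.$$

For a word $w=((a_0,b_0),\dots,(a_{j-1},b_{j-1}))$ of length $j\ge0$, let $s_w=\sum_{l<j}r^l\tau_{a_lb_l}$. For fixed $j$, the intervals $[s_w,s_w+r^j]$ are pairwise disjoint. Define

$$\varphi_i(t)=\sum_{j\ge0}\rho^j\sum_{|w|=j}\psi_i\Bigl(\frac{t-s_w}{r^j}\Bigr).$$

The first and second derivatives of the $j$th term are bounded by $Cr^{\alpha'j}$ and $Cr^{(\alpha'-1)j}$, respectively. Therefore

$$|\varphi_i'(t)-\varphi_i'(t')|\le C\sum_{j\ge0}\min\{r^{\alpha'j},\,r^{(\alpha'-1)j}|t-t'|\}\le C'|t-t'|^{\alpha'}.$$

Since $\varphi_i$ has compact support, it belongs to $C^{1,\alpha}(\mathbb R)$.

Take an infinite word $((a_l,b_l))_{l\ge0}$. Put $t=\sum_{l\ge0}r^l\tau_{a_lb_l}$, and let $s_j$ be the partial sum over $l<j$. Then $(t-s_j)/r^j\in\Delta_{a_jb_j}$, whence

$$\varphi_i(t)=\sum_{j\ge0}\bigl(\varepsilon a_jJ^{-j}(t-s_j)+\rho^jM^{i-1}b_j\bigr),\qquad \varphi_i'(t)=\varepsilon\sum_{j\ge0}a_jJ^{-j}. \tag{2.9}$$

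Changing the order of summation gives

$$\varphi_i(t)-t\varphi_i'(t)=\sum_{l\ge0}\rho^l\bigl(M^{i-1}b_l-\varepsilon\tau_{a_lb_l}\theta_l\bigr),\qquad \theta_l=\sum_{j>l}a_jJ^{l-j}\in[0,1]. \tag{2.10}$$

We show that the set (2.8) contains $[0,\varepsilon J]^d\times[1,M^d]$. Take a point of this box, and use a separate word $((a_l^i,b_l^i))_{l\ge0}$ for each $t_i$. By (2.9), the digits $a_l^i$ can be chosen to give the required first $d$ coordinates. Fix these digits.

For each $l$, choosing $b_l^1,\dots,b_l^d$ is the same as choosing the integer

$$\beta_l=\sum_{i=1}^dM^{i-1}b_l^i\in\{0,\dots,M^d-1\}.$$

By (2.10), the last coordinate in (2.8) equals $\sum_l\rho^l\omega_l(\beta_l)$. Here the functions $\omega_l$ depend only on the digits already fixed, and $\beta-1/2\le\omega_l(\beta)\le\beta$.

Let $c_0\in[1,M^d]$ be the required last coordinate. Define recursively

$$\beta_l=\lfloor c_l\rfloor-1,\qquad c_{l+1}=\frac{c_l-\omega_l(\beta_l)}{\rho}.$$

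If $c_l\in[1,M^d]$, then $\beta_l$ is admissible and $1\le c_l-\omega_l(\beta_l)\le5/2$. Hence $c_{l+1}\in[1,M^d]$. It follows that $\rho^lc_l\to0$ and $c_0=\sum_l\rho^l\omega_l(\beta_l)$. The lemma is proved.

In Section 6 we shall use the theorem of Ewald, Larman, and Rogers [17].

**Proposition 1.** *Let $Z\subset\mathbb R^n$, $n\ge2$, be a compact convex set with nonempty interior.*

*Then the unit vectors parallel to nondegenerate segments in the boundary of $Z$ form a set of $\sigma$-finite $(n-2)$-dimensional Hausdorff measure.*

## 3. 2-REGULARITY AND MULTIPLIERS OF INFINITE INDEX

Let $x_*\in D=D(y,z)$, and let $I=\{i\mid g_i(x_*)=z_i\}$. In this section, all derivatives are taken at $x_*$.

The contingent cone $T_D(x_*)$ consists of those $h$ for which $\liminf_{t\to0+}\operatorname{dist}(x_*+th,D)/t=0$. It is closed. Following [1], put

$$H_1(x_*)=\{h\in X\mid F'h=0,\ g_i'h\le0\ \ \forall\, i\in I\}.$$

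Let $H_2(x_*)$ be the set of all $h\in H_1(x_*)$ for which some $v\in X$ satisfies

$$F'v+F''[h,h]=0,\qquad g_i'v+g_i''[h,h]\le0\quad\text{for all }i\in I\text{ with }g_i'h=0. \tag{3.1}$$

**Definition 1** [1]. The constraints are *2-regular at $x_*$ in a direction $h$* if

$$\operatorname{im}F'+F''[h,H_1(x_*)]=\mathbb R^k \tag{3.2}$$

and some $\xi^1\in X$ and $\xi^2\in H_1(x_*)$ satisfy

$$F'\xi^1+F''[h,\xi^2]=0,\qquad g_i'\xi^1+g_i''[h,\xi^2]<0\quad\forall\, i\in I. \tag{3.3}$$

The set of such directions in $H_2(x_*)$ is denoted by $H_2^1(x_*)$. For twice Fréchet differentiable constraints, [1, Theorem 1] states that

$$H_2^1(x_*)\subset T_D(x_*)\subset H_2(x_*). \tag{3.4}$$

Put $\Phi=(F,g_I)$, $q=k+|I|$, and $K=\{0\}\times\mathbb R_+^{|I|}\subset\mathbb R^q$. An *abnormal multiplier* at $x_*$ is a nonzero $\nu\in K^*$ with $\nu\Phi'=0$. Its *index* is $\operatorname{ind}\nu\Phi''$. The MFCQ holds exactly when there are no abnormal multipliers.

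The next proposition connects the index approach with Definition 1. For earlier results on tangent directions at abnormal points of equality constraints, see [4].

**Proposition 2.** *Let $F$ and $g$ be quadratic, and let every abnormal multiplier at $x_*\in D(y,z)$ have infinite index. Then:*

(a) *$H_2^1(x_*)$ is dense in $H_2(x_*)$, and $T_D(x_*)=H_2(x_*)$;*

(b) *$H_2(x_*)+H_2(x_*)=H_1(x_*)$;*

(c) *there is a $c>0$ such that, for all $(x,y',z')$ close to $(x_*,y,z)$,*

$$\operatorname{dist}(x,D(y',z'))\le c\bigl(|F(x)-y'|+|(g(x)-z')^+|\bigr)^{1/2}.$$

**Proof.** The case $q=0$ is trivial, so let $q\ge1$. For (c), apply Lemma 1 to $\Phi$ with

$$w=\bigl(y'-F(x),\ -(g_I(x)-z_I')^+\bigr).$$

The resulting point satisfies $F(x+\xi)=y'$ and $g_I(x+\xi)\le z_I'$. The inactive inequalities hold by continuity.

Write $A=\Phi'$ and $B=\Phi''$. Let $L\subset X$ be a closed subspace of finite codimension. A form of infinite index still has infinite index on $L$. Thus Lemma 1 applies at the origin to the mapping $(u,\xi)\mapsto Au+B[\xi,\xi]$ on $X\times L$. After the scaling $(u,\xi)\mapsto(t^2u,t\xi)$, it gives

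$$\forall\, w\in\mathbb R^q\quad\exists\, u\in X,\ \xi\in L:\qquad Au+B[\xi,\xi]\in w-K. \tag{3.5}$$

For $h\in H_1(x_*)$, put $L_h=\{\xi\mid A\xi=0,\ B[h,\xi]=0\}$. Use (3.5) with $L=L_h$ and $w=-B[h,h]$. We obtain

$$A(h\pm\xi)=Ah,\qquad Au+B[h\pm\xi,h\pm\xi]\in-K.$$

Hence $h\pm\xi\in H_2(x_*)$, and $h\in H_2(x_*)+H_2(x_*)$. The opposite inclusion in (b) holds because $H_1(x_*)$ is a convex cone.

Now let $h\in H_2(x_*)$. We use (3.5) to choose pairs $(u_j,\xi_j)$, $j=1,\dots,k+1$, in succession, taking at step $j$

$$L=\{\xi\in L_h\mid B[\xi_l,\xi]=0\ \ \forall\, l<j\}.$$

For $j\le k$, take $w=(e_j,0)$, where $e_j$ is the $j$th basis vector of $\mathbb R^k$. Then

$$F'u_j+F''[\xi_j,\xi_j]=e_j. \tag{3.6}$$

For $j=k+1$, take $w=(0,-\mathbf 1)-\sum_{l\le k}(Au_l+B[\xi_l,\xi_l])$, where $\mathbf 1=(1,\dots,1)$. The sums $u=\sum_ju_j$ and $\xi=\sum_j\xi_j$ then satisfy

$$F'u+F''[\xi,\xi]=0,\qquad g_i'u+g_i''[\xi,\xi]\le-1\quad\forall\, i\in I. \tag{3.7}$$

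Put $h_t=h+t\xi$ for $t>0$. We have $Ah_t=Ah$ and $B[h_t,h_t]=B[h,h]+t^2B[\xi,\xi]$. If $v$ satisfies (3.1) for $h$, then by (3.7) the vector $v+t^2u$ satisfies it for $h_t$. Thus $h_t\in H_2(x_*)$.

By (3.6), we have $F'(tu_j)+F''[h_t,\xi_j]=te_j$ for $j\le k$. The linear span of the $\xi_j$ lies in $H_1(x_*)$, so (3.2) holds for $h_t$. By (3.7), condition (3.3) holds for $h_t$ with $\xi^1=tu$ and $\xi^2=\xi$.

Therefore $h_t\in H_2^1(x_*)$, and $h_t\to h$ as $t\to0+$. This proves the density. The equality in (a) follows from (3.4) and the closedness of $T_D(x_*)$. The proposition is proved.

## 4. 2-REGULARITY FOR ALMOST ALL RIGHT-HAND SIDES

We first identify a part of the critical set on which Sard's theorem always holds for quadratic mappings. No separability or compactness is assumed.

**Theorem 1.** *Let $X$ be a Banach space, and let $\Phi\colon X\to\mathbb R^q$, $q\ge1$, be quadratic.*

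*Then the set*

$$N(\Phi)=\{\Phi(x)\mid \nu\Phi'(x)=0\ \text{and}\ \operatorname{ind}\nu\Phi''<\infty\ \text{for some }\nu\ne0\}$$

*is countably $(q-1)$-rectifiable.*

**Proof.** Write $B=\Phi''$. For an integer $r\ge0$, let $\Sigma_r$ be the set of unit vectors $\nu$ with $\operatorname{ind}\nu B=r$.

Given $\bar\nu\in\Sigma_r$, choose $v_1,\dots,v_r\in X$ with $\bar\nu B[v_i,v_j]=-2\delta_{ij}$. Let $U$ be a neighborhood of $\bar\nu$ in $\Sigma_r$ on which $|\nu-\bar\nu|\le1/2$ and all eigenvalues of the matrix $M_\nu=(\nu B[v_i,v_j])$ are at most $-1$. Countably many such neighborhoods cover $\Sigma_r$. It therefore suffices to treat the values $\Phi(x)$ that arise from the set

$$\Gamma=\{(x,\nu)\mid \|x\|\le R,\ \nu\in U,\ \nu\Phi'(x)=0\}$$

with fixed $U$ and $R$.

Let $\nu\in U$ and $\xi\in X$. Write $\xi=v+\eta$, where $v\in\operatorname{lin}\{v_1,\dots,v_r\}$ and $\nu B[\eta,v_i]=0$ for all $i$. Then $\nu B[\eta,\eta]\ge0$, since otherwise the index would exceed $r$. With $\beta_i=\nu B[\xi,v_i]$, we obtain

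$$\nu B[\xi,\xi]\ge\nu B[v,v]=\langle M_\nu^{-1}\beta,\beta\rangle\ge-\sum_{i=1}^r(\nu B[\xi,v_i])^2. \tag{4.1}$$

For $r=0$, this simply says that $\nu B$ is nonnegative.

Take $(x,\nu),(x',\nu')\in\Gamma$ and put $\xi=x'-x$. Since $\Phi$ is quadratic and $\nu\Phi'(x)=\nu'\Phi'(x')=0$, we have

$$\langle\nu,\Phi(x')-\Phi(x)\rangle=\tfrac12\nu B[\xi,\xi],\qquad \nu B[\xi,v_i]=(\nu-\nu')\Phi'(x')v_i.$$

The derivative $\Phi'$ is bounded on bounded sets. Thus (4.1) gives a constant $C\ge0$, independent of the two pairs, such that

$$\langle\nu,\Phi(x')-\Phi(x)\rangle\ge-C|\nu-\nu'|^2. \tag{4.2}$$

We now use a shift similar to Minty's parametrization of monotone operators [21]. Put $w=\Phi(x)-2(C+1)\nu$, and define $w'$ in the same way. Since $2(1-\langle\nu,\nu'\rangle)=|\nu-\nu'|^2$, inequality (4.2) yields

$$\langle\nu,w'-w\rangle\ge|\nu-\nu'|^2,\qquad \langle\nu',w-w'\rangle\ge|\nu-\nu'|^2. \tag{4.3}$$

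Adding these inequalities gives $|\nu-\nu'|\le|w-w'|/2$. Hence

$$|\Phi(x)-\Phi(x')|\le(C+2)|w-w'|.$$

Both $\nu$ and $\nu'$ lie within $1/2$ of $\bar\nu$, so (4.3) also gives $|\langle\bar\nu,w-w'\rangle|\le|w-w'|/2$. If $\Pi$ is the orthogonal projector onto $\bar\nu^\perp$, it follows that $|w-w'|\le2|\Pi w-\Pi w'|$.

Thus, on $\Gamma$, the value $\Phi(x)$ is a Lipschitz function of $\Pi w$, which ranges in a space of dimension $q-1$. The theorem is proved.

**Theorem 2.** *Let $X$ be a Banach space, and let $F\colon X\to\mathbb R^k$ and $g\colon X\to\mathbb R^m$ be quadratic.*

*Then there is a countably $(k+m-1)$-rectifiable set $N\subset\mathbb R^{k+m}$ such that, for every $(y,z)\notin N$ and every $x_*\in D=D(y,z)$, assertions* (a)–(c) *of Proposition 2 hold. In particular,*

$$T_D(x_*)=H_2(x_*)=\operatorname{cl}H_2^1(x_*).$$

*If, in addition, $f$ is Fréchet differentiable at $x_*$ and $x_*$ is a local solution to problem* (1.1), (1.2), *then there are $\lambda\in\mathbb R^k$ and $\mu\in\mathbb R^m_+$ with*

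$$f'(x_*)+\lambda F'(x_*)+\mu g'(x_*)=0,\qquad \langle\mu,g(x_*)-z\rangle=0. \tag{4.4}$$

**Proof.** Let $N$ be the union of the sets

$$\{(y,z)\mid (y,z_I)\in N((F,g_I))\}$$

over all $I\subset\{1,\dots,m\}$ with $k+|I|\ge1$. By Theorem 1, it is countably $(k+m-1)$-rectifiable. If $(y,z)\notin N$, every abnormal multiplier at every feasible point has infinite index, and Proposition 2 applies.

At a local solution, $f'(x_*)$ is nonnegative on $T_D(x_*)=H_2(x_*)$. By (b), it is nonnegative on $H_1(x_*)$. Farkas' lemma now gives (4.4). The theorem is proved.

The set $N$ does not depend on $f$. Also, [1, Theorem 2] describes the second-order tangent set exactly in each direction from $H_2^1(x_*)$. For $(y,z)\notin N$, that description therefore applies to a dense subset of the contingent cone at every feasible point.

The following examples show that the codimension of $N$ cannot be improved and that some restriction on the degree is necessary.

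**Example 1.** Let $X=\mathbb R^k$, $m=0$, $F(x)=(x_1,\dots,x_{k-1},x_k^2)$, and $f(x)=x_k$. For every $y$ in the hyperplane $y_k=0$, the feasible set is a single point. At this point, $H_2^1=\varnothing$ and (4.4) fails.

**Example 2.** We modify the standard example of Kupka type [10, 11]. Let $X=\ell_2$, $k=1$, $m=0$, and

$$F(x)=\sum_{n\ge1}2^{-n}\chi(nx_n),\qquad \chi(t)=6t^2-8t^3+3t^4.$$

This is a continuous polynomial of degree four. We have $\chi(0)=0$, $\chi(1)=1$, $\chi'(0)=\chi'(1)=0$, $\chi''(0)=12$, and $\chi''(1)=0$.

Write $y\in[0,1]$ as $\sum_n2^{-n}\varepsilon_n$ with $\varepsilon_n\in\{0,1\}$, and put $x_*=(\varepsilon_n/n)$. Then $F(x_*)=y$, $F'(x_*)=0$, and $F''(x_*)$ is nonnegative. Every $h\in H_2(x_*)$ therefore satisfies $F''(x_*)[h,\cdot]=0$, and (3.2) fails. Thus each level $y\in[0,1]$ contains a point with $H_2^1(x_*)=\varnothing$.

## 5. FAILURE OF SARD'S THEOREM FOR QUADRATIC MAPPINGS

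Theorem 2 cannot be explained by the MFCQ holding for almost all right-hand sides.

**Theorem 3.** *Let $k\ge3$ and $p>k/(k-2)$.*

*Then there is a quadratic mapping $F\colon\ell_2\to\mathbb R^k$ of class $S_p$ whose set of critical values has nonempty interior.*

**Proof.** Put $d=k-1$ and choose $\alpha$ with

$$\frac1p<\alpha<\frac{k-2}{k}=\frac{d-1}{d+1}.$$

Take $\varphi_1,\dots,\varphi_d$ from Lemma 3. Let $G^i$ and $x^i(t)$ be given by Lemma 2 for $\varphi_i$. On $(\ell_2)^d$, which is isometric to $\ell_2$, define

$$F(x^1,\dots,x^d)=\Bigl(G_1^1(x^1),\dots,G_1^d(x^d),\ \sum_{i=1}^dG_2^i(x^i)\Bigr).$$

This mapping is quadratic and of class $S_p$.

Let $t_1,\dots,t_d\in[0,1]$ and $x=(x^1(t_1),\dots,x^d(t_d))$. By the first relation in (2.3), the nonzero vector $(t_1,\dots,t_d,1)$ annihilates the range of $F'(x)$. By the second relation, $F(x)$ is the point (2.8). Thus all points (2.8) are critical values, and Lemma 3 gives the assertion. The theorem is proved.

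The derivative of this mapping is affine with a compact linear part. It is therefore Lipschitz and sends weakly convergent sequences to norm-convergent ones. Hence $F$ belongs to the class of quadratic mappings considered in [12], and the expectation in [12, Remark 3] fails for every $k\ge3$.

**Corollary 1.** *There is a homogeneous quadratic mapping $Q\colon\ell_2\to\mathbb R^4$ with compact second derivative for which every point of $\mathbb R^4$ is a critical value.*

**Proof.** Take $F$ from Theorem 3 with $k=3$. The formula $\widehat F(s,x)=(s^2,s^2F(x/s))$, $s\ne0$, extends to a homogeneous quadratic mapping on $\mathbb R\times\ell_2$.

If $\nu\ne0$ and $\nu F'(x)=0$, then $(-\nu F(x),\nu)$ annihilates the range of $\widehat F'(s,sx)$. Thus $s^2(1,F(x))$ is a critical value of $\widehat F$, and these values contain a cone with nonempty interior. By compactness of the unit sphere, finitely many rotations $O_1,\dots,O_n$ of this cone cover $\mathbb R^4$. Put

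$$Q(u_1,\dots,u_n)=\sum_{l=1}^nO_l\widehat F(u_l).$$

Since $\widehat F(0)=0$ and $\widehat F'(0)=0$, every critical value of $O_l\widehat F$ is a critical value of $Q$. The corollary is proved.

For the constraint $Q(x)=y$, the MFCQ thus fails at some feasible point for every right-hand side. Let $y$ lie outside the set $N$ constructed in Theorem 2, and let $x_*$ be such a point, with abnormal multiplier $\nu$. Since $\nu$ has infinite index, some $h\in\ker Q'(x_*)$ satisfies $\nu Q''[h,h]<0$. Therefore

$$T_D(x_*)=\operatorname{cl}H_2^1(x_*)=H_2(x_*)\ne H_1(x_*).$$

So, for almost every $y$, the classical description of the contingent cone fails somewhere on the feasible set, while the description from [1] is exact everywhere on it. By Proposition 2(b), the cone at $x_*$ is not convex, so the feasible set is not a $C^1$ submanifold. The exponent $1/2$ in Proposition 2(c) cannot be increased at $x_*$, because $|\langle\nu,Q(x)-y\rangle|\le C\|x-x_*\|^2$.

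## 6. SUFFICIENT CONDITIONS FOR SARD'S THEOREM

The bound $k/(k-2)$ in Theorem 3 is infinite at $k=2$ and tends to one as $k\to\infty$. In both limiting cases the classical theorem holds.

**Theorem 4.** *Let $\Phi\colon X\to\mathbb R^q$, $q\ge1$, be quadratic.*

(a) *If $X$ is a separable Banach space and $q\le2$, then the critical values of $\Phi$ have Lebesgue measure zero.*

(b) *If $X$ is a Hilbert space and $\Phi$ is of class $S_1$, then the critical values of $\Phi$ have $\sigma$-finite $(q-1)$-dimensional Hausdorff measure. In particular, they have Lebesgue measure zero.*

**Proof.** (a) For $q=1$, the critical set is empty or affine, and $\Phi$ is constant on it. Let $q=2$. Interchanging the components if necessary, it suffices to consider the values $\Phi(x)$ that arise from the closed set

$$\Gamma=\{(x,t)\in X\times[-1,1]\mid t\Phi_1'(x)+\Phi_2'(x)=0\}.$$

These values form an analytic set, which is therefore measurable. By Fubini's theorem, it is enough to show that the section of this set over each fixed $y_1$ is null.

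Let $(x,t),(x',t')\in\Gamma$ with $\Phi_1(x)=\Phi_1(x')=y_1$, and put $\xi=x'-x$. Expanding $t\Phi_1+\Phi_2$ at $x$ and $t'\Phi_1+\Phi_2$ at $x'$ gives

$$\Phi_2(x')-\Phi_2(x)=\tfrac12(t\Phi_1''+\Phi_2'')[\xi,\xi]=-\tfrac12(t'\Phi_1''+\Phi_2'')[\xi,\xi].$$

Averaging the two expressions, we obtain

$$|\Phi_2(x')-\Phi_2(x)|\le\tfrac14\|\Phi_1''\|\,\|x'-x\|^2\,|t'-t|. \tag{6.1}$$

In particular, for such pairs $\Phi_2(x)=c(t)$ is a function of $t$, defined on a set $T\subset[-1,1]$.

Fix $\varepsilon>0$ and cover $X$ by countably many sufficiently small closed balls. Let $T_j$ consist of those $t$ that correspond to points $x$ in the $j$th ball. The sets $T_j$ are analytic, and by (6.1) the function $c$ is $\varepsilon$-Lipschitz on each of them. Passing to disjoint measurable subsets with the same union, we see that $c(T)$ has outer measure at most $2\varepsilon$. This proves (a).

(b) On $\mathbb R\oplus X$, define self-adjoint operators $A_0,\dots,A_q$ by

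$$\langle A_0(s,x),(s,x)\rangle=s^2,\qquad \langle A_i(s,x),(s,x)\rangle=s^2\Phi_i(x/s)\quad(s\ne0,\ i\ge1).$$

They are of trace class, because homogenization adds only terms of finite rank. Consider the bounded convex set

$$Z_0=\{(\operatorname{tr}A_0W,\dots,\operatorname{tr}A_qW)\mid W=W^*,\ \|W\|\le1\}\subset\mathbb R^{q+1}.$$

This is a version of the spectral scale of Akemann, Anderson, and Weaver [18]. Let $Z$ be the sum of $\operatorname{cl}Z_0$ and the closed unit ball. It is compact and convex, and it has nonempty interior.

Let $y=\Phi(x)$ be a critical value, with $\nu\Phi'(x)=0$ and $\nu\ne0$. Put

$$\widehat x=(1,x),\qquad \widehat\nu=(-\langle\nu,y\rangle,\nu),\qquad T=\sum_{i=0}^q\widehat\nu_iA_i.$$

The $X$-component of $T\widehat x$ vanishes because $\nu\Phi'(x)=0$. Also, $\langle T\widehat x,\widehat x\rangle=0$ by the choice of $\widehat\nu_0$. Hence $T\widehat x=0$.

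Let $S=\operatorname{sign}T$, with $S=0$ on $\ker T$, and let $P$ be the orthogonal projector onto the line through $\widehat x$. For $|t|\le1$, we have

$$\|S+tP\|\le1,\qquad \operatorname{tr}T(S+tP)=\operatorname{tr}|T|.$$

On the other hand, $\operatorname{tr}TW\le\operatorname{tr}|T|$ whenever $W=W^*$ and $\|W\|\le1$. Therefore all points

$$(\operatorname{tr}A_iS)_{i=0}^q+\frac{t}{\|\widehat x\|^2}(1,y),\qquad |t|\le1,$$

maximize $\langle\widehat\nu,\cdot\rangle$ over $Z_0$. After translation by $\widehat\nu/|\widehat\nu|$, they maximize this functional over $Z$.

Thus the boundary of $Z$ contains a segment parallel to $(1,y)$. By Proposition 1, the unit vectors $(1,y)/|(1,y)|$, where $y$ is a critical value, form a set of $\sigma$-finite $(q-1)$-dimensional Hausdorff measure. The mapping that recovers $y$ from this unit vector is locally Lipschitz on the open hemisphere. This proves (b). The theorem is proved.

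Applying Theorem 4 to each mapping $(F,g_I)$ gives the following statement.

**Corollary 2.** *Let $F$ and $g$ be quadratic. Suppose either that $X$ is a separable Banach space and $k+m\le2$, or that $X$ is a Hilbert space and $(F,g)$ is of class $S_1$.*

*Then, for almost every $(y,z)$, the derivatives of the active constraints are linearly independent at every point of $D(y,z)$. In particular, the MFCQ holds there.*

By Theorem 3, the first hypothesis cannot be relaxed to three constraints. The second cannot be relaxed to $S_p$ for any $p>1$ if the number of constraints is unrestricted. Theorem 2 requires neither hypothesis.

## REFERENCES

1. E. R. Avakov, A. V. Arutyunov, and A. F. Izmailov, "Necessary Conditions for an Extremum in a Mathematical Programming Problem," Proc. Steklov Inst. Math. **256**, 2–25 (2007).
2. E. R. Avakov, "Extremum Conditions for Smooth Problems with Equality-Type Constraints," USSR Comput. Math. Math. Phys. **25** (3), 24–32 (1985).
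3. A. V. Arutyunov, "Second-Order Conditions in Extremal Problems. The Abnormal Points," Trans. Am. Math. Soc. **350**, 4341–4365 (1998).
4. A. V. Arutyunov and A. F. Izmailov, "Tangent Vectors to a Zero Set at Abnormal Points," J. Math. Anal. Appl. **289**, 66–76 (2004).
5. A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint* (Springer, Berlin, 2004).
6. A. Agrachev and P. Lee, "Optimal Transportation under Nonholonomic Constraints," Trans. Am. Math. Soc. **361**, 6019–6047 (2009).
7. J. E. Spingarn and R. T. Rockafellar, "The Generic Nature of Optimality Conditions in Nonlinear Programming," Math. Oper. Res. **4**, 425–430 (1979).
8. F. H. Clarke, "A New Approach to Lagrange Multipliers," Math. Oper. Res. **1**, 165–174 (1976).
9. S. Smale, "An Infinite Dimensional Version of Sard's Theorem," Am. J. Math. **87**, 861–866 (1965).
10. I. Kupka, "Counterexample to the Morse–Sard Theorem in the Case of Infinite-Dimensional Manifolds," Proc. Am. Math. Soc. **16**, 954–957 (1965).
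11. Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis* (Springer, Berlin, 2004), Lect. Notes Math. **1834**.
12. A. Lerario, L. Rizzi, and D. Tiberio, "Sard Properties for Polynomial Maps in Infinite Dimension," arXiv:2407.02296 (version dated January 26, 2026).
13. A. Lerario, L. Rizzi, and D. Tiberio, "A Sub-Riemannian Endpoint Map with No Regular Values," arXiv:2609.05991 (2026).
14. Z. Buczolich, "Functions of Two Variables with Large Tangent Plane Sets," J. Math. Anal. Appl. **220**, 562–570 (1998).
15. A. J. Mayo and A. C. Antoulas, "A Framework for the Solution of the Generalized Realization Problem," Linear Algebra Appl. **425**, 634–662 (2007).
16. V. V. Peller, *Hankel Operators and Their Applications* (Springer, New York, 2003).
17. G. Ewald, D. G. Larman, and C. A. Rogers, "The Directions of the Line Segments and of the $r$-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space," Mathematika **17**, 1–20 (1970).
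18. C. A. Akemann, J. Anderson, and N. Weaver, "A Geometric Spectral Theory for $n$-Tuples of Self-Adjoint Operators in Finite von Neumann Algebras," J. Funct. Anal. **165**, 258–292 (1999).
19. R. A. DeVore and G. G. Lorentz, *Constructive Approximation* (Springer, Berlin, 1993).
20. G. Szegő, *Orthogonal Polynomials*, 4th ed. (Am. Math. Soc., Providence, RI, 1975).
21. G. J. Minty, "Monotone (Nonlinear) Operators in Hilbert Space," Duke Math. J. **29**, 341–346 (1962).
22. H. Whitney, "A Function Not Constant on a Connected Set of Critical Points," Duke Math. J. **1**, 514–517 (1935).
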